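# Fairness Auditing: Sharp Lower Bounds on Manipulation of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A company that has passed a fairness audit can deploy any model that agrees with the audited predictions. Verma, Manisha and Gujar bounded the resulting demographic parity deviation for unrestricted models, and found that linear classifiers stay far below their bounds. We determine the worst-case value of their game for linear classifiers, including the leading constant. With $d\ge 8$ features and audit budget $B$, it is
$$(\Phi+o(1))\,(\lfloor d/2\rfloor-1)\,\frac{\ln(B/d)}{B}\qquad\text{as }B/d\to\infty,$$
where $\Phi$ is an explicit function of the group acceptance rates and the audit constraints. We compute $\Phi$ for budgeted, $\alpha$-tolerant and balanced audits. The main step is geometric: the worst-case size of a smallest $\varepsilon$-net for halfspaces in $\mathbb R^d$ is $(1+o(1))(\lfloor d/2\rfloor-1)\varepsilon^{-1}\ln(1/\varepsilon)$, uniformly in $d\ge8$. This size was previously known only up to a constant factor.

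## 1 Introduction

A fairness certificate binds a company only on the samples that the auditor inspected. Its value therefore depends on how far a model can move while those predictions stay fixed.

Verma, Manisha and Gujar [1] study this as a min-max game. When the company can realize every labeling, they show that a large deviation remains until the budget is comparable to the number of manipulable samples. Their experiments use logistic regression and small neural networks. There the deviations are much smaller, and a carefully chosen audit set does better than a random one. Their theory quantifies neither observation, which leads to the following question:

> *If the company must deploy a linear classifier, how much manipulation survives the best audit set, and how much better is that set than a random one?*

We answer it in the worst case over datasets, up to a factor $1+o(1)$, in every dimension $d\ge8$. Theorem 1 treats budgeted audits, Theorem 2 treats $\alpha$-tolerant audits, and Proposition 1 treats balanced audits. Each lower bound comes from one dataset that defeats every admissible audit set, and each has a matching upper bound. Proposition 2 compares these values with random selection. The bounds rest on Theorem 3, which gives the leading constant for $\varepsilon$-nets for halfspaces.

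**Related Work.** Yan and Zhang [2] introduced manipulation-proof auditing. Godinot et al. [3] showed that no audit improves on random sampling when the model class can fit every labeling. Proposition 2 gives an approximate counterpart for linear classifiers, whose capacity here is far below the budget. The game and the three audit constraints are from [1], but we use none of its theorems. Kontorovich and Larsen [4] show that a halfspace consistent with $B$ *random* samples can have error of order $d\ln(B/d)/B$. Our lower bounds must also hold against chosen samples.

Haussler and Welzl [5] introduced $\varepsilon$-nets. Komlós, Pach and Woeginger [6] located the coefficient of $\varepsilon^{-1}\ln(1/\varepsilon)$ within an additive $2$ for abstract set systems of given VC dimension. For halfspaces their upper bound has coefficient $d+1$. Halfspaces have nets of size $O(1/\varepsilon)$ when $d\le3$ [7]. Pach and Tardos [8] proved that the logarithm is needed for $d=4$. The closest result is by Kupavskii, Mustafa and Pach [9], who proved $\Omega(d\,\varepsilon^{-1}\log(1/\varepsilon))$ for $d\ge4$. Hoshen and Samotij [10] recently found the order of magnitude for lines in the plane. These geometric lower bounds are tight only up to constant factors.

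From [8] we take rectangles defined by digit strings read in opposite directions, and the lifting of boxes to halfspaces. Running copies of the construction in many coordinates follows [9]. Lemma 3 combines weak regularity [11] with the dense-model idea of Green and Tao [12]. The main new ingredient is a gadget that loses no constant factor (Lemmas 4 and 5). The upper bound uses standard counting [13] and sample-and-repair [14] arguments.

## 2 Preliminaries

### 2.1 Classification Setup

A dataset $D$ is a finite list of samples. Each has a feature vector $x\in\mathbb R^d$ and belongs to group $0$ or group $1$. Feature vectors may repeat. The class of linear classifiers is
$$\mathcal H_d=\{x\mapsto\mathbf 1[\langle w,x\rangle+b>0]\}.$$

**Demographic Parity.** For $S\subseteq D$ meeting both groups, $\Delta(S,h)$ is the absolute difference between the two groups' acceptance rates under $h$ on $S$. Put $\Delta(h)=\Delta(D,h)$.

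### 2.2 Auditing Setup

The auditor knows $D$ and the certified classifier $h^\star\in\mathcal H_d$, and chooses $S\subseteq D$. The company then deploys any $h\in\mathcal H_d$ that agrees with $h^\star$ on $S$. Lower bounds for this informed auditor also apply to black-box, adaptive and randomized auditors.

**Group-wise notation.** The cell $X_{ij}$ consists of the samples of group $i$ to which $h^\star$ gives label $j$. Group $i$ has size $s_i$, and group $0$ has the higher acceptance rate. Put
$$\beta_i=\frac{|X_{ii}|}{s_i},\qquad \Delta^\star=\Delta(h^\star)=1-\beta_0-\beta_1 .$$
Flipping a prediction in $X_{ii}$ widens the gap by $1/s_i$.

**Nets.** Let $\mu$ be a finitely supported probability measure on $\mathbb R^d$. An *$\varepsilon$-net* is a subset of its support that meets every open halfspace of mass at least $\varepsilon$.

## 3 Formulation for Worst-case Analysis

We consider three families of admissible audit sets.

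- **Budgeted.** $\mathcal S_B$ contains the sets with $|S|\le B$.
- **Budgeted $\alpha$-tolerant.** $\mathcal S_{B,\alpha}$ also requires $|\Delta(S,h^\star)-\Delta^\star|\le\alpha$.
- **Balanced.** $\mathcal S^{\rm bal}_{B,\alpha}$ further requires equally many samples from the two groups.

For a family $\mathcal S$, the worst-case deviation is
$$\min_{S\in\mathcal S}\ \max_{h\in\mathcal H_d:\ h=h^\star\text{ on }S}\big(\Delta(h)-\Delta^\star\big).$$
We denote the three values by $\mathrm{WCD}_B$, $\mathrm{WCD}_{B,\alpha}$ and $\mathrm{WCD}^{\rm bal}_{B,\alpha}$.

Fix $\alpha>0$, rationals $\beta_0,\beta_1>0$ with $\beta_0+\beta_1<1$, and a positive rational ratio $s_0/s_1$. Below, $\sup$ ranges over all instances $(D,h^\star)$ in $\mathbb R^d$ with these parameters and with at least $B$ samples in each cell. Write
$$k=\lfloor d/2\rfloor,\qquad t=\min\{\Delta^\star+\alpha,1\},\qquad \Lambda=(k-1)\frac{\ln(B/d)}B .$$
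In statements about audits, $o(1)$ tends to zero as $B/d\to\infty$, uniformly in $d$. The dimension may therefore grow with the budget.

## 4 Quantifying the Limits of Auditing Linear Classifiers

This section states the results and explains the arguments. Full proofs are in Appendix A.

### 4.1 Budgeted Audits

**Theorem 1 (Sharp Bound under Budgeted Audit).** *For $d\ge8$,*
$$\sup\mathrm{WCD}_B=(1-\Delta^\star+o(1))\,\Lambda .$$

**Interpretation.** The factor $1-\Delta^\star$ is the room left for widening the gap, and $\Lambda$ is the share of that room the company can take. In contrast with the bound in [1], neither the dataset size nor the group imbalance appears.

**Proof sketch.** After a projective change of coordinates, the sets on which a linear classifier can differ from $h^\star$ are halfspaces. An $\varepsilon$-net for the weighted samples of $X_{00}\cup X_{11}$ therefore limits the gain to $\varepsilon(1-\Delta^\star)$. Conversely, we fill these two cells with point sets that have no small nets.

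### 4.2 Budgeted $\alpha$-Tolerant Audits

Let $\beta_{\min}$ and $\beta_{\max}$ be the smaller and the larger of $\beta_0,\beta_1$.

**Theorem 2 (Sharp Bound under Budgeted $\alpha$-Tolerant Audit).** *For $d\ge8$, we have $\sup\mathrm{WCD}_{B,\alpha}=(\Phi_t+o(1))\Lambda$, where*
$$\Phi_t=\begin{cases}\dfrac{(\sqrt{\beta_0}+\sqrt{\beta_1})^2}{1+t}&\text{if }\beta_{\min}\ge t^2\beta_{\max},\\[3mm] \beta_{\max}+\dfrac{\beta_{\min}}t&\text{otherwise.}\end{cases}$$

**Interpretation.** Requiring a representative certificate multiplies the deviation by $\Phi_t/(1-\Delta^\star)$. This price is at most $2/(1+t)$, with equality when $\beta_0=\beta_1$. It disappears at $t=1$.

**Proof sketch.** To hold the deviation to a given level, the auditor needs a number of samples from $X_{ii}$ proportional to $\beta_i$. A set made only of such samples reports a violation of $1$, so it must be diluted with samples from $X_{01}$ and $X_{10}$. The cheapest dilution gives $\Phi_t$.

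### 4.3 Practical Variant: Balanced Audit Sets

**Proposition 1 (Sharp Bound under Balanced Audit).** *For $d\ge8$,*
$$\sup\mathrm{WCD}^{\rm bal}_{B,\alpha}=\Big(2\max\Big\{\beta_0,\ \beta_1,\ \frac{\beta_0+\beta_1}{1+t}\Big\}+o(1)\Big)\Lambda .$$

**Interpretation.** Balance costs nothing extra when $\beta_0=\beta_1$. When one $\beta_i$ is much smaller than the other, half of the budget goes to a group in which little can be gained.

### 4.4 The Underlying Geometric Bound

Let $f_d(\varepsilon)$ be the least integer such that every finitely supported probability measure on $\mathbb R^d$ has an $\varepsilon$-net of at most that size.

**Theorem 3 (Sharp Bound for Nets).** *As $\varepsilon\to0$, uniformly in $d\ge8$,*
$$f_d(\varepsilon)=(1+o(1))\,(\lfloor d/2\rfloor-1)\,\frac1\varepsilon\ln\frac1\varepsilon .$$

**Interpretation.** The general bound of [6] is too large for halfspaces by a factor slightly above two, and no further saving is possible.

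**Proof sketch.** Samples correspond to boxes in $\mathbb Z^k$. The company seeks a point that lies in many boxes but in no audited box. It draws one coordinate at random and chooses each of the other $k-1$ digit by digit. To reach the exact constant, stopping a digit with $c$ possible values must cost the auditor as much as covering those values at random, which takes $\ln c$ boxes per value.

The auditor has two ways to do better. It can choose boxes that avoid overlapping, and it can concentrate its budget on some of the digits. We prevent the first by attaching to each box a planar rectangle that acts as a hidden coin. We prevent the second by letting the company enter fewer boxes where the audit is dense and more where it is sparse. The coins for one coordinate are stored in the leading digits of two others. They need no extra dimension once $k-1\ge3$.

## 5 Illustrating the Theoretical Limits

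*Stratified random selection* makes $B$ independent draws. Each draw picks a group by a fair coin and then a uniform sample of that group. The rule uses neither the features nor $h^\star$.

**Proposition 2 (Random Selection).** *Let $d\ge8$. On every instance, with probability $1-o(1)$, stratified random selection returns a set in $\mathcal S_{B,\alpha}$ that limits the deviation to $(2+o(1))\,k\ln(B/d)/B$.*

Take $\beta_0=\beta_1$. On the hardest instances of Theorem 2, the optimal tolerant auditor then improves on random selection by a factor of at most
$$\frac{k}{k-1}\cdot\frac{1+t}{1-\Delta^\star}+o(1).$$
For acceptance rates of $51\%$ and $49\%$ and $\alpha=0.03$, the limiting values are as follows.

| $d$ | 8 | 20 | 40 | 100 |
|---|---|---|---|---|
| Bound on the improvement factor | 1.43 | 1.19 | 1.13 | 1.09 |

In this regime no rule for choosing tolerant audit sets has a much better worst-case guarantee than sampling. This includes the RASC heuristic of [1]. Larger gains at such budgets must come from properties of the data.

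## 6 Discussion and Conclusion

For linear classifiers, the auditing game has a worst-case value of order $d\ln(B/d)/B$. Its constant is the product of a geometric factor and a factor set by the audit rules, and we have determined both.

The results have two limitations. First, they are asymptotic and worst-case. The construction needs very large $B/d$ and features on very different scales, so it does not predict behavior on benchmark data. Second, the upper bounds hold for all $d\ge4$, but the matching lower bounds need $d\ge8$. We do not determine the constant for $4\le d\le7$.

## References

[1] R. Verma, P. Manisha, and S. Gujar. Fairness auditing: Lower bounds on company manipulation. arXiv:2608.00568, 2026.

[2] T. Yan and C. Zhang. Active fairness auditing. *ICML*, 2022.

[3] A. Godinot, E. Le Merrer, G. Trédan, C. Penzo, and F. Taïani. Under manipulations, are some AI models harder to audit? *SaTML*, 2024.

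[4] A. Kontorovich and K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.

[5] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[6] J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for ε-nets. *Discrete Comput. Geom.* 7, 1992.

[7] J. Matoušek, R. Seidel, and E. Welzl. How to net a lot with little. *SoCG*, 1990.

[8] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* 26, 2013.

[9] A. Kupavskii, N. H. Mustafa, and J. Pach. New lower bounds for ε-nets. *SoCG*, 2016.

[10] I. Hoshen and W. Samotij. Optimal lower bounds for epsilon-nets for lines in the plane. arXiv:2608.11457, 2026.

[11] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[12] B. Green and T. Tao. The primes contain arbitrarily long arithmetic progressions. *Ann. of Math.* 167, 2008.

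[13] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[14] B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica* 10, 1990.

[15] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *J. Comput. Syst. Sci.* 62, 2001.

[16] S. Har-Peled and M. Sharir. Relative (p, ε)-approximations in geometry. *Discrete Comput. Geom.* 45, 2011.

[17] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17, 1970.

## Appendix A: Omitted Proofs

We use three published results. For $\varphi:[Q]^2\to\mathbb R$, let $\|\varphi\|_\square$ be the maximum of $|\mathbb E\,\varphi(u,v)U(u)V(v)|$ over $U,V:[Q]\to[0,1]$, with $(u,v)$ uniform. The maximum is attained at indicator functions.

- **Weak regularity [11].** For every $\tau>0$ there is $T$, independent of $Q$, with the following property. For every $\varphi:[Q]^2\to[0,1]$, the rows and the columns can each be partitioned into at most $T$ parts so that the blockwise average $\bar\varphi$ satisfies $\|\varphi-\bar\varphi\|_\square\le\tau$.
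- **Relative approximation [15, 16].** There is an absolute constant $C_0$ with the following property. Let $\varepsilon,\theta,\gamma\in(0,1/2]$, and draw $n\ge C_0(d\ln(1/\varepsilon)+\ln(1/\gamma))/(\theta^2\varepsilon)$ independent points from a probability measure on $\mathbb R^d$. With probability at least $1-\gamma$, every halfspace of mass at least $\varepsilon$ receives at least $(1-\theta)\varepsilon n$ draws. In particular, nets of size $O(d)$ exist for each fixed $\varepsilon$.
- **Upper bound theorem [17].** A $d$-polytope with at most $m$ vertices has at most $2\binom m{\lfloor d/2\rfloor}$ facets.

### A.1 Proof of Theorem 3: Lower Bound

Notation in this subsection is local. A *box* is a product of nonempty finite intervals of linearly ordered sets, and a *rectangle* is a box with two factors. Families may contain repeated boxes. The *depth* of a point is the number of boxes containing it. To *draw from* a doubly stochastic matrix $P$ on a set $\Sigma$ means to choose $(x,y)$ with probability $P(x,y)/|\Sigma|$.

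We first prove two facts about such matrices. We then construct the hidden coins and the gadget for one digit, and finally chain the gadgets together.

**Lemma 1 (Chaining).** *For each $i\in[L]$ and each context $(x_{>i},y_{<i})\in\Sigma^{L-1}$, let $P_{i,x_{>i},y_{<i}}$ be doubly stochastic on $\Sigma$. Then*
$$P(x,y)=\prod_{i=1}^LP_{i,x_{>i},y_{<i}}(x_i,y_i)$$
*is doubly stochastic on $\Sigma^L$. If $(x,y)$ is drawn from $P$, then each context is uniform, and given the $i$-th context, $(x_i,y_i)$ is drawn from its matrix.*

*Proof.* Row $x$ of $P$ is the law of generating $y_1,\dots,y_L$ in order, each $y_i$ from row $x_i$ of the current matrix. Likewise, column $y$ is the law of generating $x_L,\dots,x_1$ in order. So $P$ is doubly stochastic.

The string $(x_{\ge i},y_{<i})$ is uniform for $i=1$. Suppose it is uniform for some $i$. Then the $i$-th context is uniform, and given it, $x_i$ is uniform. Hence $(x_i,y_i)$ is drawn from the context's matrix. Its columns sum to $1$, so $y_i$ is uniform given the context. Thus $(x_{>i},y_{\le i})$ is uniform, which completes the induction. ∎

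**Lemma 2 (Avoiding the Diagonal).** *If each of $r_1,\dots,r_n>0$ is at most the sum of the others, then some nonnegative matrix with zero diagonal has row sums and column sums $r_1,\dots,r_n$.*

*Proof.* Partition a circle into half-open arcs of lengths $r_i$. Let entry $(i,j)$ be the measure of the set of points in arc $i$ whose antipode is in arc $j$. No arc is longer than half the circle, so the diagonal vanishes. ∎

From now on fix an integer $q>26$ and put $\delta=1/q$.

**Lemma 3 (Hidden Coins).** *For every $J$ there are an integer $Z$ and families $\mathcal R_1,\dots,\mathcal R_J$ of rectangles in $[Z]^2$ with the following properties, where $z\in[Z]^2$ is uniform.*

*(a) All rectangles have the same size, and those within one family are disjoint. The events $z\in\bigcup\mathcal R_j$ are independent, each of probability $\delta$.*

*(b) For each $j$, let $f_j$ indicate the union of an arbitrary subfamily of $\mathcal R_j$. Then there are $g_j:[Z]^2\to[0,\delta]$ with $\mathbb Eg_j\le\mathbb Ef_j$ such that the law of $(f_j(z))_j$ is within total variation $\delta$ of the following law: draw $z$, then draw independent bits with means $g_j(z)$.*

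*Proof.* Put $\tau=\delta/(J2^J)$ and take $T$ from weak regularity. Choose $G\subseteq[Q]^2$ of density exactly $\delta$ with $\|\mathbf 1_G-\delta\|_\square\le\tau/T^2$. If $Q$ is a large multiple of $q$, a random set of this density works. Indeed, by Hoeffding's inequality each of the $4^Q$ pairs of indicator functions fails with probability $e^{-\Omega(Q^2)}$.

Let $Z=Q^J$ and write $z=(u,v)$ with $u,v\in[Q]^J$. Order the first coordinate lexicographically by $(u_J,\dots,u_1)$ and the second by $(v_1,\dots,v_J)$. The members of $\mathcal R_j$ are obtained by fixing $u_{\ge j}$ and $v_{\le j}$ in all ways with $(u_j,v_j)\in G$. They are rectangles with $Q^{J-1}$ points, and (a) holds.

For (b), fix $j$ and $(u_{>j},v_{<j})$. Then $f_j$ is a function $\varphi\le\mathbf 1_G$ of $(u_j,v_j)$. Define $g_j$ there as $\psi=\min\{\bar\varphi,\delta\}$. Clearly $\mathbb E\psi\le\mathbb E\varphi$. Summing over the at most $T^2$ blocks $E$ of the partition gives
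$$\mathbb E(\bar\varphi-\psi)=\sum_E\big(\mathbb E[(\varphi-\delta)\mathbf 1_E]\big)_+\le T^2\|\mathbf 1_G-\delta\|_\square\le\tau .$$
Hence $\|\varphi-\psi\|_\square\le2\tau$. Both $f_j$ and $g_j$ depend only on $(u_{\ge j},v_{\le j})$.

The probability of a given value of $(f_j(z))_j$ is the expectation of a product whose $j$-th factor is $f_j$ or $1-f_j$. Replace $f_j$ by $g_j$ one index at a time. At step $j$, condition on all digits except $u_j$ and $v_j$. Factors of smaller index do not depend on $v_j$, and factors of larger index do not depend on $u_j$. All factors lie in $[0,1]$, so the step changes the expectation by at most $2\tau$. The total variation distance is therefore at most $\frac12\cdot2^J\cdot2J\tau=\delta$. ∎

**Tiles.** Put $M=8q^3$. Choose an integer $c$ so large that $2c^{-\delta/2}\le\delta$ and $(q+1)3^M\le c^\delta$. Define
$$\Sigma=[q+1]\times[c]\times[3]^M,\qquad \kappa_*=\frac{4(1-2\delta)\ln c}{M}.$$
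Write a pair in $\Sigma^2$ as $x=(w,a,u)$, $y=(w',b,v)$. The *row order* on $\Sigma$ is lexicographic in $(w,a,u_M,\dots,u_1)$. The *column order* is lexicographic in $(w',b,v_1,\dots,v_M)$.

A *tile* of index $m\in[M]$ is the set of pairs obtained by fixing $w,w',a,b,u_{\ge m},v_{\le m}$, subject to $w=w'$ and $u_m=v_m$. Each tile is a rectangle for the row and column orders. Let $\Gamma$ be the set of tiles, and let $\nu(x,y)\le M$ count the tiles containing $(x,y)$. For a nonnegative matrix $P$ on $\Sigma$, put
$$\mathrm{val}(P)=\frac1{|\Sigma|}\sum_{x,y}P(x,y)\,\nu(x,y).$$

**Lemma 4 (Evading Independent Blocking).** *Block each tile $\gamma$ independently with probability $1-e^{-\kappa_\gamma}$, where the numbers $\kappa_\gamma\ge0$ have average $\bar\kappa$. For each outcome one can choose a doubly stochastic $P$ that vanishes on the blocked tiles, so that*
$$\mathbb E\,\mathrm{val}(P)\ge\frac M4\Big(2-\frac{\bar\kappa}{\kappa_*}-12\delta\Big).$$

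*Proof.* **Step 1: choosing which tiles to enter.** Put $\theta_\gamma=\frac14(2-\kappa_\gamma/\kappa_*)_+$. Then
$$\theta_\gamma\le\tfrac12,\qquad\theta_\gamma\kappa_\gamma\le\kappa_*/4,\qquad\theta_\gamma\kappa_\gamma^2\le\kappa_*^2/2 .$$
Fix $w=w'$, $a$ and $b$. Each index $m$ and context $(u_{>m},v_{<m})$ has three tiles, one for each value of $u_m=v_m$. Apply Lemma 2 to the three numbers $1-\theta_\gamma\in[\frac12,1]$ and put the numbers $\theta_\gamma$ on the diagonal. This gives a doubly stochastic $3\times3$ matrix. Lemma 1 combines these matrices into a doubly stochastic matrix $P_{wab}$ on $[3]^M$, which does not depend on the outcome of the blocking.

Draw $(u,v)$ from $P_{wab}$. Given $u$ and $v_{<m}$, only one tile $\gamma_m$ of index $m$ can contain the pair, and it does so with probability $\theta_{\gamma_m}$. By Lemma 1, $\gamma_m$ is uniform among the $3^M$ tiles with these $w,a,b,m$. Averaging also over uniform $w,a,b$ gives
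$$\mathbb E\,\nu=\frac M{|\Gamma|}\sum_\gamma\theta_\gamma\ge\frac M4\Big(2-\frac{\bar\kappa}{\kappa_*}\Big).\tag{1}$$

Let $K=K(x,y)$ be the sum of $\kappa_\gamma$ over the tiles containing the pair. We always have $\sum_m\theta_{\gamma_m}\kappa_{\gamma_m}\le(1-2\delta)\ln c$. The difference between $K$ and this sum is a sum of $M$ martingale differences, each with second moment at most $\kappa_*^2/2$. By Chebyshev's inequality,
$$\Pr[K>(1-\delta)\ln c]\le\frac{M\kappa_*^2}{2\delta^2\ln^2c}\le\frac8{M\delta^2}=\delta.\tag{2}$$

**Step 2: avoiding the blocked tiles.** If $w=w'$, $K(x,y)\le(1-\delta)\ln c$, and no blocked tile contains $(x,y)$, put
$$W(x,y)=\frac1c\,P_{wab}(u,v)\,e^{K(x,y)} .$$
Otherwise put $W(x,y)=0$. A pair avoids all blocked tiles with probability $e^{-K}$. So (1), (2) and $\nu\le M$ give
$$\mathbb E\,\mathrm{val}(W)\ge\frac M4\Big(2-\frac{\bar\kappa}{\kappa_*}\Big)-\delta M.$$

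A row sum of $W$ is the average of $c$ random variables, one for each $b$. They are independent because they involve disjoint sets of tiles. Each lies in $[0,c^{1-\delta}]$ and has mean at most $1$. The row sum thus has mean at most $1$ and variance at most $c^{-\delta}$, so its expected excess over $1$ is at most $c^{-\delta/2}$. The same holds for columns, with $a$ in place of $b$.

Scale every row whose sum exceeds $1$ down to sum $1$, and then do the same for the columns. This removes expected mass at most $2c^{-\delta/2}|\Sigma|\le\delta|\Sigma|$. Then multiply the matrix by $1-\delta$, which removes mass at most $\delta|\Sigma|$. The expected value falls by at most $2\delta M$ in total.

**Step 3: restoring the row and column sums.** Let $r(x),r'(y)\in[\delta,1]$ be the amounts by which the row and column sums now fall short of $1$. The matrix is block diagonal with respect to $w$. Hence the rows and the columns of block $w$ have the same total deficit $r_w$, and $\delta c3^M\le r_w\le c3^M$.

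There are $q+1$ blocks, so Lemma 2 applies to the $r_w$ and gives a matrix $(s_{ww'})$. For $w\ne w'$, set entry $(x,y)$ to
$$s_{ww'}\,\frac{r(x)\,r'(y)}{r_w\,r_{w'}}.$$
The result is doubly stochastic, and the new entries lie in no tile. ∎

The next lemma replaces random blocking by an arbitrary choice of the auditor.

**Lemma 5 (One-Digit Gadget).** *There are an integer $Z$, a family $\mathcal G$ of boxes in $\Sigma\times\Sigma\times[Z]^2$, and numbers $p,A>0$ with $pA\ge(1-4\delta)\ln|\Sigma|$, such that the following holds. For every $\mathcal K\subseteq\mathcal G$ there are doubly stochastic matrices $P_z$ on $\Sigma$, one for each $z\in[Z]^2$. If $z$ is uniform and $(x,y)$ is drawn from $P_z$, then $(x,y,z)$ never lies in a box of $\mathcal K$, and its expected depth is at least*
$$A\Big(2-20\delta-\frac{|\mathcal K|}{p|\mathcal G|}\Big).$$

*Proof.* Put $\lambda=q^2|\Gamma|$ and apply Lemma 3 with $J=q\lambda|\Gamma|$. Divide the indices $j\in[J]$ among the tiles, $q\lambda$ to each. Let $\mathcal G$ consist of the boxes $\gamma\times R$ with $R\in\mathcal R_j$ and $j$ assigned to $\gamma$. Set
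$$p=\frac{(1-\delta)\kappa_*}\lambda,\qquad A=\frac{\lambda M}4 .$$
Since $\ln|\Sigma|\le(1+\delta)\ln c$, we have $pA=(1-\delta)(1-2\delta)\ln c\ge(1-4\delta)\ln|\Sigma|$.

Given $\mathcal K$, let $f_j$ indicate the union of the rectangles of $\mathcal R_j$ whose boxes are in $\mathcal K$. By Lemma 3(a), the average of $\mathbb Ef_j$ over $j$ is $\delta|\mathcal K|/|\mathcal G|$. Call a tile *blocked at $z$* if $f_j(z)=1$ for some $j$ assigned to it. Let $P_z$ maximize $\mathrm{val}$ among the doubly stochastic matrices that vanish on these tiles. Such matrices exist, for example those supported on $w\ne w'$. The point $(x,y,z)$ then avoids $\mathcal K$.

The maximum value is a function of $(f_j(z))_j$ with range in $[0,M]$. Replace this vector by the bits of Lemma 3(b). Given $z$, the tiles are now blocked independently, with
$$\kappa_\gamma=-\sum_j\ln(1-g_j(z))\le\frac1{1-\delta}\sum_jg_j(z),$$
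where the sums run over the indices assigned to $\gamma$. Hence $\mathbb E\bar\kappa/\kappa_*\le|\mathcal K|/(p|\mathcal G|)$. Apply Lemma 4 for each $z$ and subtract $\delta M$ for the replacement. This gives
$$\mathbb E\,\mathrm{val}(P_z)\ge\frac M4\Big(2-16\delta-\frac{|\mathcal K|}{p|\mathcal G|}\Big).$$

Let $N_\gamma(z)$ count the rectangles assigned to $\gamma$ that contain $z$. It is binomial with mean $\lambda$, so
$$\mathbb E\max_\gamma|N_\gamma-\lambda|\le\sqrt{|\Gamma|\lambda}=\delta\lambda.$$
The depth of $(x,y,z)$ equals $\sum_{\gamma\ni(x,y)}N_\gamma(z)$, which is at least $\lambda\nu(x,y)-M\max_\gamma|N_\gamma(z)-\lambda|$. Taking expectations proves the lemma. ∎

**Lemma 6 (Boxes That Are Hard to Audit).** *For every $\eta\in(0,1)$ there is $\varepsilon_0>0$ with the following property. For all $\varepsilon<\varepsilon_0$ and $k\ge4$ there is a nonempty finite family $\mathcal F$ of boxes in $\mathbb Z^k$ such that every subfamily of size at most $(1-\eta)(k-1)\varepsilon^{-1}\ln(1/\varepsilon)$ leaves uncovered a point of depth at least $\varepsilon|\mathcal F|$.*

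*Proof.* Take $q\ge26/\eta$ and the gadget of Lemma 5. Let $r=k-1\ge3$, and let $s,L$ be positive integers to be chosen. We use $k$ lexicographically ordered coordinates:
$$(\xi,x_L,\dots,x_1)\in[s]\times\Sigma^L,\qquad(z_j,y^j_1,\dots,y^j_L)\in[Z]\times\Sigma^L\quad(j\in\mathbb Z/r\mathbb Z).$$
The $x_i$ carry the row order and the $y^j_i$ carry the column order. We identify each coordinate with an interval of integers.

A *node of type $(j,i)$* is a choice of values for $\xi$, $z_j$, $x_{>i}$ and $y^j_{<i}$. For each node and each $G\in\mathcal G$, let $\mathcal F$ contain the set of points that take the node's values and satisfy
$$(x_i,\ y^j_i,\ z_{j+1},\ z_{j+2})\in G .$$
The indices $j,j+1,j+2$ are distinct. In each constrained coordinate we have fixed a prefix, possibly empty, and restricted the next digit to an interval. So this set is a box. With $C=Z|\mathcal G|/|\Sigma|$,
$$|\mathcal F|=rL\,C\,s|\Sigma|^L .$$

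Let $\mathcal K\subseteq\mathcal F$ satisfy $|\mathcal K|\le p|\mathcal F|$. At each node, $\mathcal K$ selects a subfamily of $\mathcal G$, and Lemma 5 supplies matrices indexed by $(z_{j+1},z_{j+2})$. Draw $\xi$, $x$ and all $z_j$ uniformly and independently. For each $j$, generate $y^j_1,\dots,y^j_L$ in order, each $y^j_i$ from row $x_i$ of the matrix at the current node. The resulting point visits one node of each type and avoids the boxes of $\mathcal K$ there. It is therefore uncovered.

Given $\xi$ and all the $z_j$, Lemma 1 shows that $(x_{>i},y^j_{<i})$ is uniform. Hence the visited node of type $(j,i)$ is uniform and independent of $(z_{j+1},z_{j+2})$. Given the node and this pair, $(x_i,y^j_i)$ is drawn from the corresponding matrix. The bound in Lemma 5 is affine in the size of the subfamily, so we may average it over nodes and sum over the $rL$ types. The expected depth is at least
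$$rLA\Big(2-20\delta-\frac{|\mathcal K|}{p|\mathcal F|}\Big)\ge(1-20\delta)\,rLA .\tag{3}$$

Put $X=(1-20\delta)A/(C\varepsilon)$. Let $L$ be the largest integer with $|\Sigma|^L\le\delta X$, and let $s=\lfloor X/|\Sigma|^L\rfloor$. Then $(1-\delta)X\le s|\Sigma|^L\le X$. By the second inequality, the bound (3) is at least $\varepsilon|\mathcal F|$. By the first,
$$p|\mathcal F|\ge(1-\delta)(1-20\delta)\frac{rL\,pA}\varepsilon\ge(1-25\delta)\frac{rL\ln|\Sigma|}\varepsilon .$$
Finally, $L\ln|\Sigma|\ge\ln(\delta X/|\Sigma|)\ge(1-\delta)\ln(1/\varepsilon)$ once $\varepsilon$ is below a threshold that depends only on $q$. Thus $p|\mathcal F|\ge(1-26\delta)\,r\varepsilon^{-1}\ln(1/\varepsilon)$. ∎

**From boxes to halfspaces.** Following [8], put $R=2k+1$ and map the box $\prod_j[l_j,u_j]$ to
$$p=(R^{l_1},R^{-u_1},\dots,R^{l_k},R^{-u_k})\in\mathbb R^{2k}.$$
For $y\in\mathbb Z^k$ define the affine function
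$$g_y(p)=\sum_{j=1}^k\big(R^{-y_j}p_{2j-1}+R^{y_j}p_{2j}\big)-2k-\tfrac12 .\tag{4}$$
If the box contains $y$, each of the $2k$ positive terms is at most $1$, so $g_y(p)<0$. Otherwise some term is at least $R$, so $g_y(p)>0$.

Append a zero coordinate if $d$ is odd, and give each box of $\mathcal F$ mass $1/|\mathcal F|$. An $\varepsilon$-net for this measure yields a subfamily of the same size that covers all points of depth at least $\varepsilon|\mathcal F|$. Lemma 6 now gives the lower bound in Theorem 3. ∎

### A.2 Proof of Theorem 3: Upper Bound

The upper bound follows from part (a) of the next lemma.

**Lemma 7 (Sampling and Repair).** *For every $\eta\in(0,1)$ there is $\varepsilon_0>0$ with the following property. Let $\varepsilon<\varepsilon_0$, $d\ge4$ and $k=\lfloor d/2\rfloor$. Draw $m$ independent points from a finitely supported probability measure on $\mathbb R^d$. Each statement below holds with probability at least $1-\eta$.*

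*(a) If $m\ge(1+\eta)(k-1)\varepsilon^{-1}\ln(1/\varepsilon)$, the sample can be completed to an $\varepsilon$-net by adding at most $1/\varepsilon$ points.*

*(b) If $m\ge(1+\eta)k\,\varepsilon^{-1}\ln(1/\varepsilon)$, the sample is an $\varepsilon$-net.*

*Proof.* Put $\ell=\ln(1/\varepsilon)$. Let $k'=k-1$ in (a) and $k'=k$ in (b). By monotonicity we may take $m=\lceil(1+\eta)k'\ell/\varepsilon\rceil$.

Generate the sample in two stages. First draw $n=\lceil C_\eta d\ell/\varepsilon\rceil\ge m$ independent points, and then keep a uniformly random $m$ of them. Let $s=\lceil(1-\eta/4)\varepsilon n\rceil$. If $C_\eta$ is large, relative approximation shows that with probability at least $1-\eta/2$ every halfspace of mass at least $\varepsilon$ contains at least $s$ of the $n$ points. Fix such a first stage.

Perturb the $n$ indexed points into general position, so slightly that every index set cut off by a halfspace can still be cut off. Let $\mathcal T$ be the family of $s$-element index sets cut off after the perturbation. By sliding a generic hyperplane, every cut-off set of size at least $s$ contains a member of $\mathcal T$. It therefore suffices to meet all members of $\mathcal T$.

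We bound $|\mathcal T|$ as in [13]. Let $E$ count the oriented hyperplanes through $d$ of the points that have at most $s$ points on their positive side. For $T\in\mathcal T$, consider the affine functions that are nonnegative on $T$ and nonpositive on the other points. They form a nonzero pointed cone. An extreme ray gives one of the $E$ hyperplanes, and $T$ consists of its positive side together with some of its $d$ points. Hence $|\mathcal T|\le2^dE$.

Retain each point independently with probability $\pi=d/(s+d)$. Count the oriented hyperplanes through $d$ retained points with no retained point on their positive side. Taking expectations in the upper bound theorem gives
$$E\,\pi^d(1-\pi)^s\le2\binom nk\pi^k .$$
Since $(1-\pi)^{-s}\le e^d$, we obtain
$$|\mathcal T|\le2(2e)^d\Big(\frac{en}k\Big)^k\Big(1+\frac sd\Big)^{d-k}\le\exp\big(k\ell+O_\eta(d\ln\ell)\big).$$

The second stage misses a given member of $\mathcal T$ with probability at most $e^{-ms/n}\le e^{-(1+\eta/2)k'\ell}$. As $k'\ge d/5$, the expected number of missed members is at most $(\eta/2)\varepsilon^{k'-k}$ once $\varepsilon$ is small in terms of $\eta$ alone. By Markov's inequality, fewer than $\varepsilon^{k'-k}$ are missed with probability at least $1-\eta/2$. In (b) this means that none is missed. In (a) we add one point from each. ∎

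### A.3 Proofs of Theorem 1, Theorem 2 and Proposition 1

We treat the three audits together. For the budgeted audit, set $t=1$. Define
$$\Phi=\min\Big\{m_0+m_1:\ m_0\ge\beta_0,\ m_1\ge\beta_1,\ \frac{\beta_0}{m_0}+\frac{\beta_1}{m_1}\le1+t\Big\},\tag{5}$$
with the extra constraint $m_0=m_1$ for the balanced audit. We evaluate $\Phi$ and then show that the supremum of the deviation is $(\Phi+o(1))\Lambda$.

**Evaluating $\Phi$.** For the budgeted audit, $\Phi=\beta_0+\beta_1=1-\Delta^\star$. For the balanced audit, the least feasible common value of $m_0$ and $m_1$ is $\max\{\beta_0,\beta_1,(\beta_0+\beta_1)/(1+t)\}$.

For the tolerant audit put $\rho_i=\beta_i/m_i$. We minimize the convex function $\beta_0/\rho_0+\beta_1/\rho_1$ subject to $\rho_0+\rho_1=1+t$ and $0<\rho_i\le1$. Without the upper limits, the minimizer has $\rho_i$ proportional to $\sqrt{\beta_i}$. It respects those limits exactly when $\beta_{\min}\ge t^2\beta_{\max}$. Otherwise the minimizer assigns $\rho=1$ to $\beta_{\max}$ and $\rho=t$ to $\beta_{\min}$. In both cases $\Phi=\Phi_t$.

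**Lower bound.** Fix a small $\eta>0$ and put $\omega=(1-3\eta)\Phi\Lambda$. Since $d/3\le k-1\le d/2$, we have $\omega\to0$ and $\ln(\beta_i/\omega)=(1+o(1))\ln(B/d)$. Let $\mathcal F_i$ be the family of Lemma 6 for $\varepsilon_i=\omega/\beta_i$, and put $\tau=(1+\eta)B/\Phi$. For large $B/d$,
$$(1-\eta)(k-1)\,\varepsilon_i^{-1}\ln(1/\varepsilon_i)\ge\beta_i\tau .\tag{6}$$

Translate $\mathcal F_0$ into $\{y_1<0\}$ and $\mathcal F_1$ into $\{y_1>0\}$. Choose one-point boxes $F_{01}\subset\{y_1>0\}$ and $F_{10}\subset\{y_1<0\}$ disjoint from all the other boxes. To a box with lifted point $p$, assign the feature vector
$$x=\frac{(1,p_2,\dots,p_{2k})}{p_1-1},$$
with a zero appended if $d$ is odd. Let $h^\star(x)=\mathbf 1[x_1>0]$. It accepts exactly the boxes in $\{y_1>0\}$.

Fill $X_{ii}$ with equally many copies of each box of $\mathcal F_i$. Fill $X_{01}$ with copies of $F_{01}$, and $X_{10}$ with copies of $F_{10}$. The parameters are rational, so the multiplicities can be chosen to give the required $\beta_0$, $\beta_1$ and $s_0/s_1$, with at least $B$ samples in each cell.

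For each $y\in\mathbb Z^k$, the quotient $g_y(p)/(p_1-1)$ is an affine function of $x$, because $p_1/(p_1-1)=1+x_1$. Its sign defines a classifier $h_y\in\mathcal H_d$. By (4), $h_y$ differs from $h^\star$ exactly on the copies of the boxes that contain $y$.

Let $S$ be admissible and put $n_i=|S\cap X_{ii}|$. Suppose that $n_i>\beta_i\tau$ for both $i$. Write $m_i\tau$ for the number of samples of $S$ in group $i$. Then $m_i\ge\beta_i$, and
$$\frac{\beta_0}{m_0}+\frac{\beta_1}{m_1}-1\le\frac{n_0}{m_0\tau}+\frac{n_1}{m_1\tau}-1\le\Delta(S,h^\star)\le t .$$
In the balanced case we also have $m_0=m_1$. So $(m_0,m_1)$ is feasible in (5), and $|S|\ge\Phi\tau>B$, a contradiction.

Hence $n_i\le\beta_i\tau$ for some $i$. By (6) and Lemma 6, some point $y$ lies in at least an $\varepsilon_i$ fraction of the boxes of $\mathcal F_i$ and in no audited box of that family. It lies in no box outside $\mathcal F_i$. Thus $h_y$ agrees with $h^\star$ on $S$ and widens the gap by at least $\varepsilon_i\beta_i=\omega$.

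**Upper bound.** Take any instance. Write $h^\star=\mathbf 1[f^\star>0]$ with $f^\star$ affine. Lowering its intercept slightly, we may assume that $f^\star\ne0$ on $D$. The points
$$\hat x=(x,1)/f^\star(x)$$
lie in an affine hyperplane of $\mathbb R^{d+1}$, which we identify with $\mathbb R^d$. Write any $h\in\mathcal H_d$ in the same way, with an affine function $f$. Then $h(x)\ne h^\star(x)$ exactly when $f(x)/f^\star(x)<0$, and this quotient is linear in $\hat x$. So every disagreement set is cut off by an open halfspace.

Let $(m_0,m_1)$ attain (5). Choose $\rho_i\in[\beta_i/m_i,1]$ with $\rho_0+\rho_1=1+t$. Fix $\eta\in(0,1/8)$ with $t-\eta(1+t)>\Delta^\star$, and put
$$B_i=\lfloor m_iB/\Phi\rfloor,\qquad n_i=\lfloor(1-\eta)\rho_iB_i\rfloor .$$
Consider any set $S$ with $n_i$ samples from $X_{ii}$ and $B_i-n_i$ samples from the other cell of group $i$, for both $i$. It has size at most $B$, and it is balanced if $m_0=m_1$. Moreover $\Delta(S,h^\star)=t-\eta(1+t)+o(1)$, which lies in $(\Delta^\star,t)$ for large $B/d$. So $S$ is admissible. We show that $S$ can be chosen to contain two nets.

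Give each sample of group $i$ weight $1/s_i$. The set $X_{00}\cup X_{11}$ has weight $\beta=\beta_0+\beta_1$. Apply Lemma 7(a) to the normalized weights on this set, with
$$\varepsilon=(1+4\eta)\Phi\Lambda/\beta,\qquad m=\lfloor(1-2\eta)\beta B/\Phi\rfloor .$$
Its hypothesis holds for large $B/d$, because $(1+\eta)/(1+4\eta)<1-2\eta$. With probability $1-o(1)$, the number of draws in $X_{ii}$ is $(1-2\eta+o(1))\beta_iB/\Phi$. The repair adds at most $1/\varepsilon=o(B)$ samples. Since $n_i\ge(1-\eta-o(1))\beta_iB/\Phi$, some $\varepsilon$-net has at most $n_i$ samples in each $X_{ii}$.

The set $X_{01}\cup X_{10}$ has weight $1+\Delta^\star\le2$. For its normalized weights, take a $\Delta^\star$-net of size $O(d)=o(B)$. This net fits too, because $B_i-n_i\ge\eta B_i$. Each cell has at least $B$ samples, so the two nets extend to a set $S$ with exactly the prescribed counts.

Let $h$ agree with $h^\star$ on $S$. Its disagreement set misses both nets. The signed gap, namely the acceptance rate of group $0$ minus that of group $1$, therefore rises by at most $\beta\varepsilon$ and falls by at most $2\Delta^\star$. It stays in $[-\Delta^\star,\Delta^\star+\beta\varepsilon]$. Hence
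$$\Delta(h)-\Delta^\star\le(1+4\eta)\Phi\Lambda .$$
Letting $\eta\to0$ in both bounds completes the three proofs. ∎

### A.4 Proof of Proposition 2

The draws are independent with law $\mu$, which gives mass $1/(2s_i)$ to each sample of group $i$. For every $h$,
$$\Delta(h)-\Delta^\star\le2\mu(h\ne h^\star).$$
Fix $\eta\in(0,1)$ and apply Lemma 7(b) to the points $\hat x$, with $m=B$ and $\varepsilon=(1+2\eta)k\ln(B/d)/B$. For large $B/d$, with probability at least $1-\eta$, every consistent $h$ has deviation at most $2\varepsilon$. As $\eta$ is arbitrary, the stated bound follows.

Each group has at least $2B$ samples, so the number of distinct samples drawn from it tends to infinity in probability. Given that number, they form a uniformly random subset of the group. By Chebyshev's inequality, both audited acceptance rates are within $\alpha/2$ of the true ones with probability $1-o(1)$. The audit set is then $\alpha$-tolerant. ∎
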